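# Thompson Sampling Tolerates Bounded Inference Error: The Exact Regret Order for Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside conjugate models, Thompson sampling draws from an approximation $Q$ of the posterior $\Pi$, and the approximation error need not vanish. A constant error in any single $\alpha$-divergence is known to permit linear regret. The known positive results for constant error modify the algorithm and treat special models. We determine, up to constant factors, the worst-case Bayesian regret of unmodified Thompson sampling over all priors on $K$-armed bandits, for every $f$-divergence used to measure the error. The optimal order $\sqrt{KT}$ survives a constant error if and only if the divergence controls both $KL(Q,\Pi)$ and $\chi^2(\Pi,Q)$. Equivalently, it must control the gap between the evidence lower bound and the $\chi$ upper bound of variational inference. If these two errors are at most $\epsilon_1,\epsilon_2\ge1$, the worst-case regret has order $\min\{T,\sqrt{T(K\epsilon_1+K\epsilon_2+\epsilon_1\epsilon_2)}\}$. The same condition gives $\tilde O(\sqrt T)$ regret under every prior in linear bandits, contextual bandits with general reward classes, and episodic reinforcement learning with bounded coverability.

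## 1 Introduction

Thompson sampling [1] draws a model from the posterior and acts optimally for it. Its Bayesian regret is $O(\sqrt{KT})$ under every prior on $K$ arms [2], and similar guarantees hold in structured bandits and reinforcement learning [3, 4, 5]. These results use the fact that the sampled model and the true model have the same conditional law. In complex models the posterior is approximated, for instance by variational inference [6], and this identity is lost.

Phan, Abbasi-Yadkori and Domke [7] showed that an arbitrarily small constant error in one $\alpha$-divergence can make the regret linear. Huang, Lam, Meisami and Zhang [8] then found that two bounded $\alpha$-divergences, with $\alpha_1>1$ and $\alpha_2<0$, allow logarithmic regret. Their theorem concerns a redesigned quantile algorithm in the Beta–Bernoulli model. It leaves open what happens to Thompson sampling itself, and what happens for the priors and models that make approximation necessary. We therefore ask:

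*Which inference errors can Thompson sampling tolerate, under **every** prior, without losing its regret order?*

Two quantities decide the answer. The divergence $KL(Q,\Pi)$ limits over-exploration, and $\chi^2(\Pi,Q)$ limits under-exploration. Constant bounds on both suffice, however large they are. No weaker $f$-divergence suffices, however small its constant bound is.

Our contributions are the following.

1) For $K$ arms and arbitrary, possibly correlated, priors, we give a formula for the worst-case regret under any $f$-divergence constraint. The upper and lower bounds match without logarithmic factors (Theorem 3.10).

2) We characterize the divergences that give $O(\sqrt T)$ regret and those that give $o(T)$ regret (Theorem 3.11). For two $\alpha$-divergences, the exact condition for $O(\sqrt T)$ is $\alpha_1\ge1$ and $\alpha_2\le-1$.

3) We extend the upper bounds, up to logarithms, to contextual bandits and reinforcement learning with general model classes (Theorem 3.8). To our knowledge, these are the first sublinear bounds for unmodified posterior sampling with constant inference error in these settings.

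4) We show that a small error $\epsilon$ in KL or squared Hellinger distance costs order $\epsilon$ per round. Previous general bounds charge $\sqrt\epsilon$.

**Related Work.** Besides [7, 8], the closest work is by Huang, Lam and Zhang [9]. They prove a frequentist bound $\tilde O(d^{3/2}\sqrt T)$ for linear Thompson sampling under two bounded $\alpha$-divergences. Their reference distribution is an inflated perturbation of least squares, which is optimistic with constant probability. A true posterior need not have this property, which explains why the threshold $\alpha_2=-1$ does not appear there.

Qin et al. [10] and Jorge et al. [11] bound the Bayesian regret of approximate sampling by adding the square root of the divergence in each round. Their bounds are linear in $T$ when the error is constant. Other analyses use the structure of one sampler, such as Langevin dynamics [12] or linear ensembles [13].

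Our proofs use several known tools. Concave potentials of the posterior come from [4, 14, 15], and the use of a confidence bound for the optimal arm alone comes from [2]. For general models we use the framework of [16], Hellinger concentration with brackets [17, 18], and the extrapolation and coverability arguments of [19]. The lower bounds combine posterior reweighting, as in [7, 8], with the change of measure of [20].

## 2 Methodology

A parameter $\theta\in\Theta$ is drawn from a prior $\Pi_0$. An action $a$ produces an observation with law $P_\theta(\cdot\mid a)$, independently of the past given $\theta$. The observation includes a reward in $[0,1]$ with mean $\mu_\theta(a)$. For $\vartheta\in\Theta$, let $V(\vartheta)=\max_a\mu_\vartheta(a)$, and fix a maximizer $a(\vartheta)$. All spaces are standard Borel, and all maps and suprema are assumed measurable.

Let $\mathcal F_t$ be the history after $t$ rounds, including the learner's own randomness. Let $\Pi_t$ be the law of $\theta$ given $\mathcal F_{t-1}$. An *inference rule* is any sequence of $\mathcal F_{t-1}$-measurable distributions $Q_t$ on $\Theta$.

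**Algorithm 1** (Thompson sampling with approximate inference). For $t=1,\dots,T$:

1. Obtain $Q_t$ from the inference rule and draw $\theta_t\sim Q_t$.
2. Play $A_t=a(\theta_t)$.
3. Receive the observation and its reward $X_t$.

The algorithm uses no inflation, no forced exploration and no knowledge of the error. Its Bayesian regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(V(\theta)-\mu_\theta(A_t)\big).$$
We write $C,c$ for positive constants and $\asymp$ for equality up to such constants. They are universal unless stated otherwise.

## 3 Theoretical Analysis

Section 3.1 introduces the error measures, and Section 3.2 reduces them to one notion of closeness. Section 3.3 gives the upper bounds. Section 3.4 gives matching lower bounds and the resulting characterization. The proofs are in the appendices.

### 3.1 Divergences for Measuring Inference Error

**Definition 3.1.** Let $f:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at $1$. Write $Q=r\Pi+Q^\perp$, where $Q^\perp$ is singular to $\Pi$. Then
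$$D_f(Q,\Pi)=\int f(r)\,d\Pi+f'(\infty)\,Q^\perp(\Theta),$$
where $f(0)=\lim_{x\downarrow0}f(x)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$.

The divergence $D_\alpha(Q,\Pi)$ of [8] corresponds to $f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}$, with limits at $\alpha=0,1$. In particular,
$$D_1(Q,\Pi)=KL(Q,\Pi),\qquad 2D_{-1}(Q,\Pi)=\chi^2(\Pi,Q)=\int\Big(\frac{d\Pi}{dQ}\Big)^2dQ-1.$$

**Assumption 3.2.** Almost surely, $KL(Q_t,\Pi_t)\le\epsilon_1$ and $\chi^2(\Pi_t,Q_t)\le\epsilon_2$ for all $t\le T$.

**Assumption 3.3.** Almost surely, $D_f(Q_t,\Pi_t)\le\epsilon$ for all $t\le T$.

Each result uses one of these assumptions, and Appendix A discusses them. Under Assumption 3.3, the regret per round will be described by
$$\sigma_{f,\epsilon}(n)=\sup_{x>0}\ \min\left\{\frac{1\vee x}{F(x)},\ \sqrt{\frac{g(x)}{nF(x)}}\right\},\tag{1}$$
where
$$F(x)=(1\vee x)+\frac{f(x)}{\epsilon},\qquad g(x)=\begin{cases}1/x,&x\le1,\\ x\log(ex),&x\ge1.\end{cases}$$
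The function $\sigma_{f,\epsilon}$ is nonincreasing and at most $1$. Taking $x=1$ shows that $\sigma_{f,\epsilon}(n)\ge\min\{1,n^{-1/2}\}$.

### 3.2 Mass Shift with Inference Error

**Definition 3.4.** Let $B_1,B_2\ge1$, $\kappa\in(0,1]$ and $\delta\ge0$. We call $Q$ *$(B_1,B_2,\kappa,\delta)$-close* to $\Pi$ if there is a set $G$ such that $\Pi(G^c)\le\delta$, $Q(G^c)\le\delta$, $Q=r\Pi$ on $G$ with $r>0$, and
$$\int_G r\log_+r\,d\Pi\le B_1,\qquad\int_G\frac{d\Pi}{r}\le B_2,\qquad\Pi\big(G\cap\{r\ge\kappa\}\big)\ge\frac34.$$

**Theorem 3.5.**

a) If $KL(Q,\Pi)\le\epsilon_1$ and $\chi^2(\Pi,Q)\le\epsilon_2$, then $Q$ is $\big(1+\epsilon_1,\,1+\epsilon_2,\,\frac1{4(1+\epsilon_2)},\,0\big)$-close to $\Pi$.

b) For every $f$ and $\epsilon_0>0$ there are $c_0,\kappa\in(0,1]$ with the following property. If $D_f(Q,\Pi)\le\epsilon\le\epsilon_0$, $n\ge1$ and $\sigma:=\sigma_{f,\epsilon}(n)<c_0$, then $Q$ is $(3n\sigma^2,3n\sigma^2,\kappa,3\sigma)$-close to $\Pi$.

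Thus an $f$-divergence bound becomes a KL bound and a $\chi^2$ bound once a small set is discarded. The next lemma transfers expectations in both directions.

**Lemma 3.6.** Suppose $Q_t$ is almost surely $(B_1,B_2,\kappa,\delta)$-close to $\Pi_t$, with set $G_t$. Let $z:\Theta\to[0,1]$ and $\varphi:\Theta\to[0,\infty)$ be functions that may depend on $\mathcal F_{t-1}$ and $\theta$. Then

a) $\int z\,d\Pi_t\le\delta+\big(B_2\int z^2\,dQ_t\big)^{1/2}$;

b) $\mathbb E\big[\mathbf 1_{G_t}(\theta_t)\varphi(\theta_t)\big]\le2B_1+\log\mathbb E\int e^{\varphi}\,d\Pi_t$.

### 3.3 Finite-Time Regret Bounds for Thompson Sampling

**Theorem 3.7.** Suppose there are $K$ actions, and every $Q_t$ is almost surely $(B_1,B_2,\kappa,\delta)$-close to $\Pi_t$. For every model and prior,
$$R(T)\le C\Big(\delta T+\sqrt{KT(B_1+B_2)}+\sqrt{TB_1/\kappa}\Big).$$

The main difficulty is pessimism. With exact inference, $\mathbb EV(\theta_t)=\mathbb EV(\theta)$, whereas $Q_t$ may put most of its mass on models of low value. We construct an observable benchmark that approaches $V(\theta)$ in mean and has a Gaussian tail above $V(\theta)$. The $\chi^2$ bound supplies enough exploration to improve this benchmark in every epoch. The KL bound then keeps $V(\theta_t)$ from falling far below it. Centering the potential of each epoch at the previous benchmark avoids logarithmic factors.

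For large action sets we need two complexity measures. Suppose $P_\vartheta(\cdot\mid a)$ has density $p_\vartheta(\cdot\mid a)$ with respect to a probability measure $\nu(\cdot\mid a)$. Define the squared Hellinger distance
$$h_a^2(\vartheta,\vartheta')=1-\int\sqrt{p_\vartheta(y\mid a)\,p_{\vartheta'}(y\mid a)}\,\nu(dy\mid a).$$

Let $\mathcal N_T$ be the least number of nonnegative functions $u_i$ such that $\sup_a\int u_i(y\mid a)\nu(dy\mid a)\le1+1/T$ and every $p_\vartheta$ lies below some $u_i$. In particular $\mathcal N_T\le|\Theta|$. Put $\beta_T=\log(e^2T^2\mathcal N_T)$.

Let $\Gamma_T\ge1$ satisfy, for all $\vartheta_0,\dots,\vartheta_T$ and $a_1,\dots,a_T$,
$$\sum_{t=1}^T\frac{\big(\mu_{\vartheta_t}(a_t)-\mu_{\vartheta_0}(a_t)\big)^2}{1+\sum_{s<t}h^2_{a_s}(\vartheta_0,\vartheta_t)}\le\Gamma_T.\tag{2}$$
This is a model-based form of the sequential extrapolation coefficient of [19]. Section 4 bounds it in standard models.

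**Theorem 3.8.** Suppose every $Q_t$ is almost surely $(B_1,B_2,\kappa,\delta)$-close to $\Pi_t$. For every prior,
$$R(T)\le C\Big(\delta T+\sqrt{\Gamma_TT\big(\beta_TB_2+(\beta_T+B_1)/\kappa\big)}\Big).$$
This remains true if the set of available actions in round $t$ depends on $\mathcal F_{t-1}$, with $V$ and $a(\cdot)$ defined relative to that set.

**Corollary 3.9.** Under Assumption 3.2,
$$R(T)\le C\sqrt{\Gamma_TT\,(\beta_T+\epsilon_1)(1+\epsilon_2)}.$$
Under Assumption 3.3 with $\epsilon\le\epsilon_0$, and with constants depending only on $f$ and $\epsilon_0$,
$$R(T)\le CT\,\sigma_{f,\epsilon}\Big(\frac{T}{\Gamma_T\beta_T}\Big)\le C'\Big(\sqrt{\Gamma_T\beta_TT}+\epsilon T\Big).$$

In the first bound, a KL error as large as the model complexity $\beta_T$ costs only a constant factor.

### 3.4 Negative Results and the Exact Characterization

Let $R^*(K,T;\epsilon_1,\epsilon_2)$ be the supremum of $R(T)$ over all models with $K$ actions, all priors, and all inference rules satisfying Assumption 3.2. Define $R_f^*(K,T;\epsilon)$ in the same way for Assumption 3.3.

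**Theorem 3.10.** Let $T\ge K\ge2$.

a) For all $\epsilon_1,\epsilon_2\ge1$,
$$R^*(K,T;\epsilon_1,\epsilon_2)\asymp\min\Big\{T,\ \sqrt{T(K\epsilon_1+K\epsilon_2+\epsilon_1\epsilon_2)}\Big\}.$$

b) For every $f$ and $0<\epsilon\le\epsilon_0$, with constants depending only on $f$ and $\epsilon_0$,
$$R_f^*(K,T;\epsilon)\asymp T\,\sigma_{f,\epsilon}(T/K).$$

The lower bounds hold for Bernoulli bandits with priors supported on at most $K$ points.

**Theorem 3.11.** Fix $f$, $\epsilon>0$ and $K\ge2$. The following are equivalent.

(i) $R_f^*(K,T;\epsilon)=O(\sqrt T)$.

(ii) $\liminf_{x\to0}xf(x)>0$ and $\liminf_{x\to\infty}\frac{f(x)}{x\log x}>0$.

(iii) There is a $C$ such that $KL(Q,\Pi)+\chi^2(\Pi,Q)\le C\big(1+D_f(Q,\Pi)\big)$ for all $Q,\Pi$.

Moreover, $R_f^*(K,T;\epsilon)=o(T)$ if and only if $f(0)=f'(\infty)=\infty$.

**Corollary 3.12.** Let $T\ge K\ge2$.

a) Fix $\alpha_1\ge\alpha_2$ and $\epsilon>0$, and require both $D_{\alpha_1}(Q_t,\Pi_t)$ and $D_{\alpha_2}(Q_t,\Pi_t)$ to be at most $\epsilon$. Up to constants depending on $\alpha_1,\alpha_2,\epsilon$, the worst-case regret is as follows.

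| Parameters | Worst-case regret |
|---|---|
| $\alpha_1\ge1,\ \alpha_2\le-1$ | $\sqrt{KT}$ |
| $\alpha_1\ge1,\ -1<\alpha_2<0$ | $K\,(T/K)^{1/(1-\alpha_2)}$ |
| $\alpha_1\ge1,\ \alpha_2=0$ | $T/\log(eT/K)$ |
| $\alpha_1<1$ or $\alpha_2>0$ | $T$ |

b) For a single $\alpha$-divergence and $\epsilon\in(0,1]$, the worst-case regret has order $\sqrt{KT}+\epsilon T$, with constants depending only on $\alpha$.

The range $\alpha_1>1$, $\alpha_2<0$ of [8] therefore always gives Thompson sampling sublinear regret, but only part of it gives the optimal order. Bounding KL in both directions gives only $T/\log T$.

## 4 Examples

**Proposition 4.1.**

a) If $\mu_\vartheta(a)=\langle\vartheta,a\rangle$, with $\vartheta$ and $a$ in the unit ball of $\mathbb R^d$, then (2) holds with $\Gamma_T=8d\log(1+T)$.

b) Let each $\vartheta$ specify an $H$-step Markov decision process with total reward in $[0,1]$ and a common initial law. Actions are Markov policies and observations are trajectories. Suppose that, for each $\vartheta$ and each step, the state–action laws of all policies have densities at most $C_{\rm cov}$ with respect to one probability measure. Then (2) holds with $\Gamma_T=16H^2C_{\rm cov}\log(1+T)$.

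Under Assumption 3.2 with constant $\epsilon_1,\epsilon_2$, Corollary 3.9 now gives the following bounds for every prior.

**Linear bandits.** For Bernoulli rewards, a sup-norm $1/(2T)$-net of the mean functions gives brackets by adding $1/(2T)$ to both outcome probabilities. Hence $\mathcal N_T\le(1+4T)^d$ and $R(T)=\tilde O(d\sqrt T)$, even with adaptively chosen action sets.

**Contextual bandits.** With $K$ arms and i.i.d. contexts whose law does not depend on $\theta$, we have $H=1$ and $C_{\rm cov}=K$. Hence $R(T)=\tilde O(\sqrt{KT\beta_T})$. For Bernoulli rewards, $\mathcal N_T$ is at most the sup-norm covering number of the reward class at scale $1/(2T)$. This includes neural networks with bounded inputs and weights and Lipschitz activations.

**Reinforcement learning.** Approximate posterior sampling has regret $\tilde O(H\sqrt{C_{\rm cov}\beta_TT})$ over $T$ episodes.

## 5 Conclusions and Future Work

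Among $f$-divergence constraints, a constant inference error preserves the $\sqrt T$ regret of Thompson sampling exactly when it bounds $KL(Q,\Pi)$ and $\chi^2(\Pi,Q)$. Formula (1) gives the cost of every weaker constraint. Standard variational inference targets only the first of these two quantities, so the result identifies what must be added to it.

Our bounds concern Bayesian regret under a correctly specified prior. As usual for worst-case lower bounds, the hard priors depend on $T$. Sharp rates for a fixed prior remain open. So does the question of which model classes admit efficient inference rules satisfying Assumption 3.2.

## Appendix A. Remarks on Assumptions 3.2 and 3.3

**Remark A.1 (Variational form).** Suppose $Q$ and $\Pi$ are equivalent, and let $W$ be the unnormalized posterior density divided by the density of $Q$. The evidence lower bound is $\mathrm{ELBO}=\mathbb E_Q\log W$, and the $\chi$ upper bound of [21] is $\mathrm{CUBO}=\frac12\log\mathbb E_QW^2$. The normalizing constant cancels in their difference:
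$$\mathrm{CUBO}-\mathrm{ELBO}=KL(Q,\Pi)+\tfrac12\log\big(1+\chi^2(\Pi,Q)\big).$$
So Assumption 3.2 holds with some constants exactly when this gap stays bounded.

**Remark A.2 (Only actions matter).** With $K$ actions, let $p_t$ and $q_t$ be the laws of $a(\vartheta)$ under $\Pi_t$ and $Q_t$. It suffices to impose the assumptions on the pair $(q_t,p_t)$. Indeed, let $Q_t'=\sum_aq_t(a)\Pi_t(\cdot\mid a(\vartheta)=a)$, using the conditional law under $Q_t$ when $p_t(a)=0$. This rule has the same action law as $Q_t$, and $D_f(Q_t',\Pi_t)=D_f(q_t,p_t)$.

**Remark A.3 (Other generators).** For fixed $\epsilon$, requiring $f$ to vanish only at $1$ loses nothing. Any finite convex generator can be made nonnegative by adding a multiple of $x-1$. Adding $|x-1|$ then increases $D_f$ by at most $2$, and changes $F$ by a factor depending only on $\epsilon$.

**Remark A.4 (Errors per arm).** In [8] the error is bounded for each arm separately. For product distributions, KL is additive and $1+\alpha(\alpha-1)D_\alpha$ is multiplicative. For fixed $K$, bounded errors per arm therefore give bounded joint errors. In our two-armed hard instances one arm is known, so the two notions coincide.

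## Appendix B. Proofs of Results in Section 3.2

**Proof of Theorem 3.5.** a) Finiteness of both divergences makes $Q$ and $\Pi$ equivalent. Take $G=\Theta$. Since $r\log r\ge-1/e$, we have $\int r\log_+r\,d\Pi\le1+\epsilon_1$. Also $\int r^{-1}d\Pi\le1+\epsilon_2$. Markov's inequality for $1/r$ gives the last condition.

b) Put $F'(\infty)=1+f'(\infty)/\epsilon$. Since $\int(1\vee r)\,d\Pi+Q^\perp(\Theta)\le2$,
$$\int F(r)\,d\Pi+F'(\infty)Q^\perp(\Theta)\le3.\tag{3}$$
Letting $x\to0$ and $x\to\infty$ in (1) gives, for every $n$,
$$\sigma\ge\max\{1/F(0),\ 1/F'(\infty)\}.\tag{4}$$

Let $G=\{r>0,\ g(r)\le n\sigma^2F(r)\}$, with a $\Pi$-null set carrying $Q^\perp$ removed. The function $g(x)$ dominates both $1/x$ and $x\log_+x$. So (3) bounds both integrals in Definition 3.4 by $3n\sigma^2$.

If $r>0$ and $g(r)>n\sigma^2F(r)$, then (1) forces $1\vee r\le\sigma F(r)$. By (4), this also holds at $r=0$, and $1\le\sigma F'(\infty)$. Therefore
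$$\max\{\Pi(G^c),Q(G^c)\}\le\int_{G^c}(1\vee r)\,d\Pi+Q^\perp(\Theta)\le3\sigma.$$

Take $c_0\le1/24$, so that $\Pi(G^c)\le1/8$. Since $\Pi(r<\kappa)\le\epsilon/f(\kappa)$ for $\kappa<1$, it remains to arrange $f(\kappa)\ge8\epsilon$. If $f(0)=\infty$, choose $\kappa<1$ with $f(\kappa)\ge8\epsilon_0$. Otherwise take $\kappa=1/2$ and require also $c_0\le(1+8f(0)/f(1/2))^{-1}$. Then $\sigma<c_0$ and (4) imply $8\epsilon<f(1/2)$. ∎

**Proof of Lemma 3.6.** a) The set $G_t^c$ contributes at most $\delta$. On $G_t$, apply Cauchy–Schwarz to $z=(z\sqrt r)\,r^{-1/2}$.

b) Let $Z=\mathbb E\int e^\varphi d\Pi_t\ge1$, which we may assume finite. Young's inequality gives $r(\varphi-\log Z)\le r\log_+r+e^\varphi/Z$. Integrate over $G_t$ with respect to $\Pi_t$ and take expectations. Given $\mathcal F_{t-1}$ and $\theta$, the sample $\theta_t$ has law $Q_t$, so the result is the bound $\log Z+B_1+1$. ∎

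## Appendix C. Proofs of Results in Section 3.3

### C.1 Finitely many actions

Write $V=V(\theta)$, $A^*=a(\theta)$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. Let $p_t$ and $q_t$ be the conditional laws of $A^*$ and $A_t$. Put $v_t=\mathbb E_tV$ and $\bar\mu_t(a)=\mathbb E_t\mu_\theta(a)$.

The $\Pi_t$-mass of $G_t\cap\{r\ge\kappa\}\cap\{a(\vartheta)=a\}$ is at most $p_t(a)$ and at most $q_t(a)/\kappa$. Hence
$$\sum_a\min\{p_t(a),q_t(a)/\kappa\}\ge3/4.\tag{5}$$

We first construct the benchmarks. They are used only in the analysis.

**Lemma C.1.** Assume the conditions of Theorem 3.7, and let $\gamma_k=\delta+\sqrt{(KB_2+1/\kappa)2^{-k}}$. For each $k\ge0$ with $2^k\le T$, there is an $\mathcal F_{2^k-1}$-measurable $m_k\in[0,1]$ such that
$$\mathbb P(m_k-V\ge u)\le e^{-\kappa2^ku^2/8}\quad(u>0),\qquad\mathbb E(V-m_k)_+\le15\gamma_k.$$

**Proof.** Integrating the first property gives
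$$\mathbb E(m_k-V)_+\le\sqrt{2\pi/(\kappa2^k)}\le3\gamma_k.\tag{6}$$
The choice $m_0=0$ works because $\gamma_0\ge1$. Suppose $m=m_k$ has been constructed. Put $n=2^k$ and $\gamma=\gamma_k$. In this proof, $t$ ranges over $n,\dots,2n-1$. Define
$$Z_a=\mathbf 1\{A^*=a\}\Big(1+\frac{(V-m)_+}{\gamma}\Big),\qquad z_t(a)=\mathbb E_tZ_a,\qquad S_t=\Big\{a:z_t(a)\ge\frac1{4K}\Big\}.$$
For $a\in S_t$, let $b_t(a)=\big(\mathbb E_t[V\mid A^*=a]-\bar\mu_t(a)\big)_+$. For other arms let $b_t(a)=0$.

*Step 1: a bounded potential.* Fix $t$ and $a$, and let
$$U=\frac{1+4Kz_{t+1}(a)}{1+4Kz_t(a)}.$$
Since $A_t$ is independent of $\theta$ given $\mathcal F_{t-1}$, we have $\mathbb E_t[U\mid A_t]=1$. Thus $\mathbb E_t[-\log U\mid A_t]$ is the KL divergence from the conditional law to its reweighting by $U$, and is nonnegative.

For $a\in S_t$ with $q_t(a)>0$, the identity $Z_a\mu_\theta(a)=Z_aV$ gives
$$\mathbb E_t[(U-1)X_t\mid A_t=a]=\frac{4Kz_t(a)}{1+4Kz_t(a)}\left(\frac{\mathbb E_t[Z_aV]}{z_t(a)}-\bar\mu_t(a)\right).$$
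The first factor is at least $1/2$. On $\{A^*=a\}$, the variable $Z_a$ is a nondecreasing function of $V$. Chebyshev's association inequality therefore gives $\mathbb E_t[Z_aV]/z_t(a)\ge\mathbb E_t[V\mid A^*=a]$. So the displayed quantity has absolute value at least $b_t(a)/2$.

Since $X_t\in[0,1]$, Pinsker's inequality yields $\mathbb E_t[-\log U]\ge q_t(a)b_t(a)^2/2$ for every $a$. Sum over $t$ and $a$. The logarithms telescope, and $\mathbb E\sum_aZ_a\le16$ by induction. Concavity then gives
$$\sum_t\mathbb E\sum_aq_t(a)b_t(a)^2\le2\,\mathbb E\sum_a\log\big(1+4Kz_n(a)\big)\le2K\log65\le9K.$$
By Lemma 3.6a and Jensen's inequality,
$$\frac1n\sum_t\mathbb E\sum_ap_t(a)b_t(a)\le\delta+3\sqrt{KB_2/n}\le3\gamma.\tag{7}$$

*Step 2: a good policy covered by the algorithm.* Since $\sum_{a\notin S_t}z_t(a)\le1/4$,
$$p_t(S_t^c)\le\tfrac14,\qquad\mathbb E_t\big[(V-m)_+\mathbf 1\{A^*\notin S_t\}\big]\le\tfrac\gamma4.\tag{8}$$
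Let $\pi_t$ be the distribution proportional to $\mathbf 1\{a\in S_t\}\min\{p_t(a),q_t(a)/\kappa\}$. By (5) and (8), the normalizer is at least $1/2$. So $\pi_t\le2p_t\mathbf 1_{S_t}$ and $\pi_t\le2q_t/\kappa$.

Using $v_t\ge\bar\mu_t(a)$ and $\mathbb E_t(V-v_t)=0$, we obtain
$$\begin{aligned}
\sum_a\pi_t(a)\big(v_t-\bar\mu_t(a)\big)&\le2\sum_{a\in S_t}p_t(a)\big(v_t-\bar\mu_t(a)\big)\\
&\le2\sum_ap_t(a)b_t(a)+2\,\mathbb E_t\big[(V-v_t)\mathbf 1\{A^*\notin S_t\}\big]\\
&\le2\sum_ap_t(a)b_t(a)+\frac\gamma2+\frac12\mathbb E_t(m-V)_+.
\end{aligned}$$
The last line uses (8) and $V-v_t\le(V-m)_++\mathbb E_t(m-V)_+$. By (6) and (7),
$$\frac1n\sum_t\mathbb E\Big[V-\sum_a\pi_t(a)\mu_\theta(a)\Big]\le8\gamma.\tag{9}$$

*Step 3: the next benchmark.* Set
$$\xi_t=\frac{\pi_t(A_t)}{q_t(A_t)}(1-X_t),\qquad m'=1-\frac1n\sum_t\xi_t,\qquad m_{k+1}=\max\{m',0\}.$$
Given $\theta$ and $\mathcal F_{t-1}$, the nonnegative variable $\xi_t$ has mean $1-\sum_a\pi_t(a)\mu_\theta(a)\ge1-V$. Its second moment is at most $\sum_a\pi_t(a)^2/q_t(a)\le2/\kappa$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
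$$\mathbb E\big[e^{\lambda(1-V-\xi_t)}\mid\theta,\mathcal F_{t-1}\big]\le e^{\lambda^2/\kappa}\qquad(\lambda>0).$$
Chernoff's bound with $\lambda=\kappa u/2$ gives $\mathbb P(m'-V\ge u)\le e^{-n\kappa u^2/4}$. Since $V\ge0$, this proves the first property for $m_{k+1}$, and hence (6) for $k+1$.

Finally, (9) says that $\mathbb E(V-m')\le8\gamma_k$. Since $\gamma_k\le\sqrt2\gamma_{k+1}$,
$$\mathbb E(V-m_{k+1})_+=\mathbb E(V-m_{k+1})+\mathbb E(m_{k+1}-V)_+\le(8\sqrt2+3)\gamma_{k+1}\le15\gamma_{k+1}.\qquad∎$$

**Proof of Theorem 3.7.** We may assume $T\ge K$, since $R(T)\le T$.

*Step 1: pessimistic samples.* For $2^k\le t<2^{k+1}$, let $\varphi(\vartheta)=\kappa2^k(m_k-V(\vartheta))_+^2/16$. This function is determined by $\mathcal F_{t-1}$, so $\mathbb E\int e^\varphi d\Pi_t=\mathbb Ee^{\varphi(\theta)}$. By Lemma C.1, $\mathbb P(\varphi(\theta)\ge s)\le e^{-2s}$, so this expectation is at most $2$. Lemma 3.6b gives $\mathbb E[\mathbf 1_{G_t}(\theta_t)\varphi(\theta_t)]\le3B_1$. Consequently,
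$$\mathbb E(V-V(\theta_t))_+\le\mathbb E(V-m_k)_++\mathbb E(m_k-V(\theta_t))_+\le15\gamma_k+\delta+\sqrt{\frac{48B_1}{\kappa2^k}}.$$
Summing over $t$,
$$\sum_{t=1}^T\mathbb E(V-V(\theta_t))_+\le C\Big(\delta T+\sqrt{KTB_2}+\sqrt{TB_1/\kappa}\Big).\tag{10}$$

*Step 2: optimistic samples.* Given $\theta$, generate an infinite i.i.d. sequence of observations for each arm. Let $\hat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$, and let $N_a(t)$ count its pulls before round $t$. Put
$$\eta=\sqrt{K/T},\qquad U_{a,n}=\hat\mu_{a,n}+\eta+\frac1{\eta n}.$$
Define $\psi_t(\vartheta)=n\,(V(\vartheta)-U_{a,n})_+^2$, where $a=a(\vartheta)$ and $n=N_a(t)$. Set it to zero if $n=0$.

Condition on $\theta$, which fixes $A^*$. If $\psi_t(\theta)>s\ge0$, then for some $n\ge1$,
$$n(V-\hat\mu_{A^*,n})>\eta n+1/\eta+\sqrt{ns}.$$
Apply Hoeffding's maximal inequality on each block $2^j\le n<2^{j+1}$. This gives
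$$\mathbb P(\psi_t(\theta)>s)\le e^{-s}\sum_{j\ge0}\exp\Big(-\eta^22^j-\frac1{\eta^22^j}\Big)\le2e^{-s}\sum_{i\ge0}e^{-2^i}\le2e^{-s}.$$
Thus $\mathbb E\int e^{\psi_t/2}d\Pi_t=\mathbb Ee^{\psi_t(\theta)/2}\le3$, and Lemma 3.6b gives
$$\mathbb E\big[\mathbf 1_{G_t}(\theta_t)\psi_t(\theta_t)\big]\le7B_1.\tag{11}$$

*Step 3: counting rounds.* Let $\Delta_a=V-\mu_\theta(a)$. In round $t$, write $a=A_t$ and $n=N_a(t)$. Assign the round to the first class that applies.

1. $\theta_t\notin G_t$ or $\Delta_a\le16\eta$. These rounds cost at most $\delta T+16\sqrt{KT}$ in expectation.
2. $V(\theta_t)\le V-\Delta_a/2$. These cost at most twice the sum in (10).
3. $n\le16/(\eta\Delta_a)$ or $\hat\mu_{a,n}>\mu_\theta(a)+\Delta_a/8$. Given $\theta$, each arm with $\Delta_a>16\eta$ costs at most $1+16/\eta+\Delta_a\sum_{n\ge1}e^{-n\Delta_a^2/32}\le1+18/\eta$ in expectation. The total is at most $19\sqrt{KT}$.
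4. All remaining rounds.

In class 4, we have $U_{a,n}\le\mu_\theta(a)+\Delta_a/4$ and $V(\theta_t)>\mu_\theta(a)+\Delta_a/2$. Hence $\psi_t(\theta_t)\ge n\Delta_a^2/16$. Suppose arm $a$ is played in $M_a$ such rounds. The corresponding values of $n$ are distinct positive integers, so
$$\sum_t\mathbf 1_{G_t}(\theta_t)\psi_t(\theta_t)\ge\frac1{32}\sum_a(\Delta_aM_a)^2\ge\frac1{32K}\Big(\sum_a\Delta_aM_a\Big)^2.$$
By (11), $\mathbb E\sum_a\Delta_aM_a\le15\sqrt{KTB_1}$. Adding the four classes proves the theorem. ∎

### C.2 General models

**Proof of Theorem 3.8.** Fix $t$ and write $\beta=\beta_T$. Let $V$ and $a(\cdot)$ refer to the action set of round $t$. Define
$$\ell(\vartheta)=1+\sum_{s<t}h^2_{A_s}(\theta,\vartheta),\qquad w_t(a)=\sup_\vartheta\frac{|\mu_\vartheta(a)-\mu_\theta(a)|}{\sqrt{\ell(\vartheta)}},\qquad s_t^2=\mathbb E\,w_t(A_t)^2.$$
By (2), $\sum_ts_t^2\le\Gamma_T$. Since $V(\vartheta')\ge\mu_{\vartheta'}(a(\vartheta))$,
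$$V(\vartheta)-V(\vartheta')\le w_t(a(\vartheta))\Big(\sqrt{\ell(\vartheta)}+\sqrt{\ell(\vartheta')}\Big).\tag{12}$$

Given $\mathcal F_{t-1}$, draw $\tilde\theta\sim\Pi_t$ and $\theta^\circ\sim\Pi_t(\cdot\mid G_t\cap\{r\ge\kappa\})$, independently of each other and of $\theta,\theta_t$. The conditional law of $\theta^\circ$ is at most $\frac43\Pi_t$ and at most $\frac4{3\kappa}Q_t$.

*Step 1: posterior concentration.* Let $\mathbb P_0$ be the law of the history when the same learner receives observations from $\nu$. Put
$$L_\vartheta=\prod_{s<t}p_\vartheta(Y_s\mid A_s),\qquad\bar L=\int L_\vartheta\,d\Pi_0,\qquad S=\sum_i\prod_{s<t}u_i(Y_s\mid A_s),$$
where $Y_s$ is the observation in round $s$. Then $L_\vartheta\le S$ and $\mathbb E[S/\bar L]\le\mathbb E_0S\le e\mathcal N_T$.

The joint law of $\theta$, $\tilde\theta$ and the history has density $L_\theta L_{\tilde\theta}/\bar L$ with respect to $\Pi_0\otimes\Pi_0\otimes\mathbb P_0$. Therefore
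$$\mathbb E\Big[e^{\ell(\tilde\theta)-1}\frac{\bar L}S\Big]\le\iint\mathbb E_0\Big[e^{\sum_{s<t}h^2_{A_s}(\vartheta,\vartheta')}\sqrt{L_\vartheta L_{\vartheta'}}\Big]\,\Pi_0(d\vartheta)\,\Pi_0(d\vartheta')\le1.$$
The last inequality holds because each round contributes a factor of conditional mean $e^{h^2}(1-h^2)\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\ell(\tilde\theta)/2}\le e\sqrt{\mathcal N_T}$. Markov's inequality, Jensen's inequality and Lemma 3.6b now give, respectively,
$$\mathbb P(\ell(\tilde\theta)>\beta)\le\frac1T,\qquad\mathbb E\ell(\tilde\theta)\le\beta,\qquad\mathbb E\big[\mathbf 1_{G_t}(\theta_t)\ell(\theta_t)\big]\le\beta+4B_1.\tag{13}$$

*Step 2: three comparisons.* Outside an event of probability at most $3/T$, both $\ell(\tilde\theta)$ and $\ell(\theta^\circ)$ are at most $\beta$. Use (12), and then Lemma 3.6a with $z(\vartheta)=\min\{1,2\sqrt\beta\,w_t(a(\vartheta))\}$. This gives
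$$\mathbb E\big[V(\tilde\theta)-V(\theta^\circ)\big]\le3/T+\delta+2s_t\sqrt{\beta B_2}.$$

Next, $\mathbb E\,w_t(a(\theta^\circ))^2\le4s_t^2/(3\kappa)$. Split according to whether $\theta_t\in G_t$, and use (12), (13) and Cauchy–Schwarz:
$$\mathbb E\big[V(\theta^\circ)-V(\theta_t)\big]\le\delta+s_t\sqrt{\frac4{3\kappa}}\Big(\sqrt{4\beta/3}+\sqrt{\beta+4B_1}\Big).$$

Finally, $V(\theta_t)-\mu_\theta(A_t)\le w_t(A_t)\sqrt{\ell(\theta_t)}$, so
$$\mathbb E\big[V(\theta_t)-\mu_\theta(A_t)\big]\le\delta+s_t\sqrt{\beta+4B_1}.$$

Since $\mathbb EV(\tilde\theta)=\mathbb EV(\theta)$, the three left sides add up to the expected regret of round $t$. Sum over $t$ and use $\sum_ts_t\le\sqrt{\Gamma_TT}$. ∎

**Proof of Corollary 3.9.** The first bound follows from Theorems 3.5a and 3.8.

For the second, put $n=T/(\Gamma_T\beta_T)$ and $\sigma=\sigma_{f,\epsilon}(n)$. If $\sigma\ge c_0$, use $R(T)\le T$. Otherwise $n\ge1$, and Theorems 3.5b and 3.8 give
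$$R(T)\le C\big(\sigma T+\sqrt{\Gamma_T\beta_TTn\sigma^2}\big)=2C\sigma T.$$
On $[1/2,2]$ we have $g\le2F$. Outside this interval, convexity gives $f(x)\ge c(1\vee x)$. Hence
$$\sigma_{f,\epsilon}(n)\le C(n^{-1/2}+\epsilon),\tag{14}$$
with $C$ depending only on $f$. ∎

## Appendix D. Proofs of Results in Section 3.4

### D.1 Three hard inference rules

Let $\Theta=\{1,\dots,K\}$, $J=\{2,\dots,K\}$ and $\Delta\in(0,1/4]$. Rewards are Bernoulli. Arm 1 always has mean $1/2$. Arm $j\in J$ has mean $1/2+\Delta$ if $\theta=j$, and $1/2-\Delta$ otherwise. Thus $a(\theta)=\theta$. The prior spreads mass $p$ uniformly on $J$ and puts the rest on $1$.

Write $\mathbb P_j$ for probability given $\theta=j$, and let $P_t=\Pi_t(J)$. All three rules have the form
$$Q_t=u_t\,\Pi_t(\cdot\mid J)+(1-u_t)\,\delta_1,$$
where $\delta_1$ is the point mass at $1$. The choice $u_t=P_t$ is exact inference.

Let $\Lambda_{t,j}$ be the likelihood ratio of $j$ against $1$ before round $t$, and let $\Lambda_t$ be its average over $j\in J$. Then
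$$\frac{P_t}{1-P_t}=\frac p{1-p}\Lambda_t.$$
The value $\log\Lambda_{t,j}$ changes only when arm $j$ is pulled, and then by $\pm\lambda$, where $\lambda=\log\frac{1+2\Delta}{1-2\Delta}\le8\Delta$. Under any $\theta$, the conditional mean of this change has absolute value $2\Delta\lambda\le16\Delta^2$.

Let $W_t=\sum_{j\in J}\log\Lambda_{t,j}$, possibly stopped at a stopping time. Fix $\theta$, and suppose the expected number of pulls from $J$ entering this sum is at most $M$. Doob's $L^2$ inequality gives $\mathbb E\max_{t\le T}|W_t|\le16\Delta^2M+16\Delta\sqrt M$. By Markov's inequality,
$$L\ge1\ \text{ and }\ \Delta\le\tfrac1{64}\sqrt{L/M}\quad\Longrightarrow\quad\mathbb P_\theta\Big(\max_{t\le T}|W_t|\le L\Big)\ge\tfrac12.\tag{15}$$

**Lemma D.1 (Under-exploration).** For $x\in(0,1]$ and $p\in(0,1/16]$, there are an instance and a rule with
$$R(T)\ge c\min\{pT,\sqrt{KTp/x}\}.$$
In every round, $D_f(Q_t,\Pi_t)\le5p(f(x)+f(2))$, $KL(Q_t,\Pi_t)\le1$ and $\chi^2(\Pi_t,Q_t)\le1/x$.

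**Proof.** Let $\tau$ be the first $t$ with $\Lambda_t\ge4$. Take $u_t=xP_t$ for $t<\tau$, and $u_t=P_t$ afterwards. Before $\tau$ we have $P_t/(1-P_t)\le5p$. The ratio $dQ_t/d\Pi_t$ then equals $x$ on $J$ and lies in $[1,1+5p]$ at $1$. The divergence bounds follow, using $f(1+5p)\le5pf(2)$.

Take $\Delta=\min\{1/4,\sqrt{(K-1)/(640xpT)}\}$. Under $\mathbb P_1$, the process $\Lambda_t$ is a nonnegative martingale starting at $1$. So $\mathbb P_1(\tau>T)\ge3/4$.

Consider the history of the rounds $t<\min\{\tau,T+1\}$, which determines the event $\{\tau>T\}$. It contains at most $5xpT$ pulls from $J$ in expectation. By the chain rule, the KL divergence from its law under $\mathbb P_1$ to its law under $\mathbb P_j$, averaged over $j\in J$, is at most $80\Delta^2xpT/(K-1)\le1/8$. Pinsker's and Jensen's inequalities show that the average of $\mathbb P_j(\tau>T)$ is at least $1/2$.

Before $\tau$, arm 1 is played with conditional probability at least $1/2$, and it costs $\Delta$ when $\theta\in J$. Hence $R(T)\ge p\Delta T/4$. ∎

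**Lemma D.2 (Over-exploration).** For $x\ge e$ and $q\in(0,1/2]$, there are an instance and a rule with
$$R(T)\ge c\min\{qT,\sqrt{KTq\log x}\}.$$
In every round, $D_f(Q_t,\Pi_t)\le q\big(f(x)/x+2f(1/2)\big)$, $KL(Q_t,\Pi_t)\le\log x$ and $\chi^2(\Pi_t,Q_t)\le1$.

**Proof.** Let $p=1/2$. Take $u_t=q$ when $q/x\le P_t\le q$, and $u_t=P_t$ otherwise. The ratio $dQ_t/d\Pi_t$ lies in $[1,x]$ on $J$ and in $[1-q,1]$ at $1$. The divergence bounds follow because $f(y)/y$ is nondecreasing for $y\ge1$ and $f(1-q)\le2qf(1/2)$.

Put $L=(K-1)\log x$ and $\Delta=\min\{1/4,\sqrt{L/(qT)}/64\}$. We claim that under $\mathbb P_1$ the expected number of pulls from $J$ is at least $qT/2$. We may assume that it is at most $qT$.

By the arithmetic–geometric mean inequality, $\log\Lambda_t\ge W_t/(K-1)$. So (15) gives $\mathbb P_1(\Lambda_t\ge1/x)\ge1/2$ for each $t\le T$. On this event, $P_t\ge1/(1+x)\ge q/x$, and therefore $u_t\ge q$. This proves the claim. Each such pull costs $\Delta$, so $R(T)\ge\Delta qT/4$. ∎

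**Lemma D.3 (Slow adoption).** For $\epsilon_1,\epsilon_2\ge2$, there are a two-armed instance and a rule satisfying Assumption 3.2 with
$$R(T)\ge c\min\{T,\sqrt{T\epsilon_1\epsilon_2}\}.$$

**Proof.** Let $K=2$, $p=1/2$, $q=1/\epsilon_2$ and $L=\epsilon_1-1$. Let $\tau$ be the first $t$ with $\Lambda_t>e^L$. Take $u_t=\min\{P_t,q\}$ before $\tau$, and $u_t=P_t$ afterwards. Whenever $Q_t\ne\Pi_t$, we have $P_t>q$ and
$$KL(Q_t,\Pi_t)\le\log\frac1{1-P_t}\le\log(1+e^L)\le\epsilon_1,\qquad\chi^2(\Pi_t,Q_t)=\frac{P_t^2}q+\frac{(1-P_t)^2}{1-q}-1\le\epsilon_2.$$

Take $\Delta=\min\{1/4,\sqrt{L/(qT)}/64\}$. In the rounds $t<\min\{\tau,T+1\}$, arm 2 is pulled at most $qT$ times in expectation. So (15) gives $\mathbb P_2(\tau>T)\ge1/2$. Before $\tau$, arm 1 has conditional probability at least $1/2$. Hence $R(T)\ge\Delta T/8$. ∎

### D.2 The characterization

**Proof of Theorem 3.10.** a) The upper bound follows from Theorems 3.5a and 3.7, together with $R(T)\le T$. For the lower bound, we obtain each term separately.

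- Lemma D.1 with $p=1/16$ and $x=1/\epsilon_2$ gives $c\min\{T,\sqrt{KT\epsilon_2}\}$.
- Lemma D.2 with $q=1/2$ and $x=e^{\epsilon_1}$ gives $c\min\{T,\sqrt{KT\epsilon_1}\}$.
- If $\epsilon_1,\epsilon_2\ge2$, Lemma D.3 gives the product term, after adding $K-2$ arms with reward zero. Otherwise $\epsilon_1\epsilon_2\le K(\epsilon_1+\epsilon_2)$, and this term is not needed.

b) Put $n=T/K$ and $\sigma=\sigma_{f,\epsilon}(n)$. If $\sigma\ge c_0$, the upper bound is trivial. Otherwise Theorems 3.5b and 3.7 give $R(T)\le C(\sigma T+\sqrt{KTn\sigma^2})=2C\sigma T$.

For the lower bound, let $\sigma_x$ be the minimum inside (1). We show that $R_f^*\ge cT\sigma_x$ for each $x$, with $c$ depending only on $f$.

If $1/2\le x\le e$, then $\sigma_x\le\sqrt{2/n}$. Lemma D.1 with parameters $1$ and $p=1/16$ uses exact inference and gives regret at least $c\sqrt{KT}$.

If $x<1/2$, use Lemma D.1 with $p=c_1/F(x)$. Since $f(x)\ge f(1/2)$ and $f\le\epsilon F$, the divergence is at most $5c_1\epsilon\,(1+f(2)/f(1/2))$. This is at most $\epsilon$ for a small enough $c_1\le1/16$. The regret is at least
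$$c\min\Big\{\frac T{F(x)},\sqrt{\frac{KT}{xF(x)}}\Big\}=cT\sigma_x.$$

If $x>e$, use Lemma D.2 with $q=c_1x/F(x)\le c_1$. Since $f(x)/x\ge f(e)/e$, the divergence is at most $c_1\epsilon\,(1+2ef(1/2)/f(e))$. This is at most $\epsilon$ for small enough $c_1$. Since $\log x\ge\frac12\log(ex)$, the regret is again at least $cT\sigma_x$.

Taking the supremum over $x$ completes the proof. ∎

**Proof of Theorem 3.11.** The ratio $g(x)/(1\vee x)$ tends to infinity at both ends of $(0,\infty)$. So (ii) is equivalent to $g\le CF$ for some $C$.

Suppose (i) holds. By Theorem 3.10b and monotonicity, $\sigma_{f,\epsilon}(n)\le C/\sqrt n$ for all $n\ge1$. Given $x$, choose $n=g(x)F(x)/(1\vee x)^2\ge1$. The two entries in (1) are then equal, so $g(x)\le C^2F(x)$. This proves (ii).

Suppose (ii) holds. Then $f(0)=f'(\infty)=\infty$, so a finite $D_f$ makes $Q$ and $\Pi$ equivalent. Moreover,
$$KL(Q,\Pi)+\chi^2(\Pi,Q)\le2\int g(r)\,d\Pi\le2C\big(2+D_f(Q,\Pi)/\epsilon\big).$$
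This proves (iii). Theorem 3.10a shows that (iii) implies (i).

If $f(0)$ or $f'(\infty)$ is finite, then (4) and Theorem 3.10b give linear regret. If both are infinite, $(1\vee x)/F(x)$ is arbitrarily small outside a suitable compact subset of $(0,\infty)$. On that subset, the second entry of (1) tends to zero uniformly as $n\to\infty$. Hence $\sigma_{f,\epsilon}(n)\to0$. ∎

**Proof of Corollary 3.12.** a) Take $f=f_{\alpha_1}+f_{\alpha_2}$. The constraint lies between $D_f\le\epsilon$ and $D_f\le2\epsilon$, and doubling $\epsilon$ changes (1) by at most a factor of two. So it suffices to evaluate $\sigma_{f,\epsilon}(n)$.

If $\alpha_1<1$, then $f'(\infty)<\infty$. If $\alpha_2>0$, then $f(0)<\infty$. In both cases (4) gives the last row. Now let $\alpha_1\ge1$. Then $g\le CF$ on $[1,\infty)$, so this range contributes order $n^{-1/2}$. On $(0,1]$ there are three cases.

- If $\alpha_2\le-1$, then $g\le CF$ here as well.
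- If $\alpha_2=-s$ with $0<s<1$, then $F(x)\asymp x^{-s}$. The function $\min\{x^s,(nx^{1-s})^{-1/2}\}$ is largest at $x=n^{-1/(1+s)}$, where it equals $n^{-s/(1+s)}$.
- If $\alpha_2=0$, then $F(x)\asymp\log(e/x)$. The point $x=1/n$ gives $\sigma\ge c/\log(en)$. Conversely, the first entry of (1) is at most $C/\log(en)$ for $x\le n^{-1/2}$, and the second is at most $Cn^{-1/4}$ for $n^{-1/2}\le x\le1$.

b) For every $\alpha$, at least one of $f_\alpha(0)$ and $f_\alpha'(\infty)$ is finite. By (4), (14) and $\sigma\ge n^{-1/2}$, we get $\sigma_{f_\alpha,\epsilon}(n)\asymp n^{-1/2}+\epsilon$. ∎

## Appendix E. Proofs of Results in Section 4

**Proof of Proposition 4.1.** Write $\ell_t$ for the $t$-th denominator in (2). We use that mean rewards differ by at most the total variation distance, and that $\mathrm{TV}^2\le2h^2$.

a) Let $\Sigma_t=I+\sum_{s<t}a_sa_s^\top$. Then $\|\vartheta_t-\vartheta_0\|_{\Sigma_t}^2\le4+2(\ell_t-1)\le4\ell_t$. So the $t$-th term of (2) is at most $4\|a_t\|^2_{\Sigma_t^{-1}}$. The elliptical potential lemma [22] states that $\sum_t\|a_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T/d)$, which proves the claim.

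b) Fix a step $j\le H$. Let $\rho_t\le C_{\rm cov}$ be the state–action density of policy $a_t$ at this step under $\vartheta_0$. Let $e_t$ be the total variation distance between the step-$j$ kernels (reward and next state) of $\vartheta_0$ and $\vartheta_t$, as a function of the state and action. Coupling the two processes step by step shows that $|\mu_{\vartheta_t}(a_t)-\mu_{\vartheta_0}(a_t)|$ is at most the sum over $j$ of $\int\rho_te_t$.

For two joint laws $P,P'$ of a pair $(Z,Y)$, the triangle inequality and data processing give
$$\mathbb E_{Z\sim P}\,h^2(P_{Y|Z},P'_{Y|Z})\le\big(h(P,P')+h(P_Z,P'_Z)\big)^2\le4h^2(P,P').$$
Hence $\int\rho_se_t^2\le8h^2_{a_s}(\vartheta_0,\vartheta_t)$. With $S_t=\sum_{s\le t}\rho_s$ and $0/0=0$, Cauchy–Schwarz gives
$$\Big(\int\rho_te_t\Big)^2\le\int\frac{\rho_t^2}{S_t}\cdot\int S_te_t^2\le8\ell_t\int\frac{\rho_t^2}{S_t}.$$
Since $\rho_t\le\min\{C_{\rm cov},S_t\}$, we have pointwise
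$$\sum_t\frac{\rho_t^2}{S_t}\le2C_{\rm cov}\sum_t\frac{\rho_t}{C_{\rm cov}+S_t}\le2C_{\rm cov}\log(1+T).$$
Applying Cauchy–Schwarz to the sum over the $H$ steps gives $\Gamma_T=16H^2C_{\rm cov}\log(1+T)$. ∎
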